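# The sample complexity of goodness-of-fit testing with outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many observations are needed to test whether a distribution on $N$ symbols is an $\epsilon$-contaminated member of an exponential family, or is $\delta$-far in total variation from all such distributions. Let $\epsilon\le 1/2$, $\delta\le 1/200$ and $r=\min(1,\epsilon/\delta)$. For a single reference distribution we show that of the order of**

$$\frac{\sqrt N}{\delta^2}+\frac{Nr}{\delta\log(e+Nr^2)}+\frac{Nr^2}{\delta^2\log^3(e+Nr^4)}$$

**observations suffice. For the uniform reference and large $N$, this many are necessary. Under explicit limits on the dimension, the upper bound extends to every exponential family, with unrestricted parameters, and the lower bound to every family containing the uniform distribution. We also exhibit families of dimension $N^{1-o(1)}$ that need more observations, by an unbounded factor, when $\epsilon=\delta\le(\log N)^{-3}$.**

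## I. Introduction

Let $Z_1,\dots,Z_n$ be independent observations with unknown distribution $\mu$ on an alphabet $\mathsf Z$ of size $N$, and let $\{\pi_\theta:\theta\in\mathbb R^d\}$ be an exponential family proposed as a model for them. If a fraction $\epsilon$ of the data may be outliers, the hypothesis of interest is

$$\mu=(1-\epsilon)\pi_\theta+\epsilon\xi\quad\text{for some }\theta\text{ and some distribution }\xi. \tag{1}$$

Unnikrishnan [1] proposed testing (1) by raising the threshold of the usual divergence statistic. His analysis fixes the alphabet and lets $n\to\infty$, and his robust threshold requires $\theta$ to lie in a compact set.

In this paper we ask how well *any* test of (1) can perform. For families that contain the uniform distribution and whose dimension is not too large, we determine up to constant factors the sample size needed to reject all alternatives at a given distance (Theorem III.2). The answer has three terms. One is the cost of testing without outliers. The other two, which carry different powers of a logarithm, are the cost of the outliers. We then show that some restriction on the dimension is necessary (Proposition III.3).

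The contamination model is due to Huber [2], and it underlies the index of fit of Rudas, Clogg and Lindsay [3]. Without outliers, testing fit to a single distribution takes $\Theta(\sqrt N/\delta^2)$ observations in the worst case [4], [5]. The closest earlier results concern *tolerant* testing, where the null is a total variation ball of radius $\epsilon$. For $\epsilon\le c\delta$, Canonne, Jain, Kamath and Li [6] proved the lower bound

$$\Omega\left(\frac{\sqrt N}{\delta^2}+\frac N{\log N}\Big(\frac{\epsilon}{\delta^2}+\frac{\epsilon^2}{\delta^4}\Big)\right) \tag{2}$$

and an upper bound of the same form without the logarithm. Distance estimators [7], [8] recover that logarithm when $\epsilon$ is comparable to $\delta$. See [9] for Gaussian and smooth models, and [10] for adversarially altered samples. The upper bounds for tolerant testing apply to (1) when $d=0$ and $\epsilon\le c\delta$. The lower bound (2) does not, because outliers can only add mass to $(1-\epsilon)\pi_\theta$. Our test goes below (2) by a factor as large as $\log^2N$.

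Several of our tools come from earlier work. Carpentier, Delattre, Roquain and Verzelen [11] composed a Chebyshev polynomial with an exponential to estimate the smallest of many Gaussian means, and obtained rates involving $\log^{-3/2}$. Our statistic adapts their idea. Moment matching was used for positivity hypotheses in Gaussian noise in [12], [13], and for Poisson mixtures in [6], [14]. The splitting of symbols is from [15]. The new ingredients here are a second-moment bound and a pair of priors that remain sharp for every ratio $\epsilon/\delta$, together with the treatment of fitted parameters.

Section II states the problem, Section III gives the results, and Section IV concludes. The main proofs are in the appendix. Logarithms are natural, and $x_\pm=\max(\pm x,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathrm{Poi}(v)$ for the Poisson law with mean $v$, and $|v|$ for the sum of the entries of a nonnegative vector.

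## II. Problem Setup

Fix a distribution $\pi$ with full support and a function $\psi:\mathsf Z\to\mathbb R^d$. The model is

$$\mathcal E=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi_\theta(z)=\pi(z)\exp(\theta^T\psi(z)-\Lambda(\theta)),$$

where $\Lambda(\theta)$ normalizes $\pi_\theta$. The case $d=0$ is the single distribution $\pi$. Define

$$\Delta(\mu)=\inf_\theta\sum_z\big((1-\epsilon)\pi_\theta(z)-\mu(z)\big)_+ .$$

This is the total variation distance from $\mu$ to the class (1). Indeed, for fixed $\theta$ that class consists of the distributions dominating $(1-\epsilon)\pi_\theta$, and a nearest one is reached by moving mass from the surpluses of $\mu$ to its deficits.

We test

$$\mathcal H_0:\ \mu\text{ satisfies (1)}\qquad\text{against}\qquad\mathcal H_1:\ \Delta(\mu)\ge\delta .$$

Let $n^*(\mathcal E,\epsilon,\delta)$ be the least $n$ for which some test, possibly randomized, errs with probability at most $1/3$ for every $\mu$ in either hypothesis. Throughout, $N\ge2$, $0\le\epsilon\le1/2$ and $0<\delta\le1/200$. Put

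$$r=\min(1,\epsilon/\delta),\qquad L_1=\log(e+Nr^2),\qquad L_2=\log(e+Nr^4),$$

$$R=\frac{\sqrt N}{\delta^2}+\frac{Nr}{\delta L_1}+\frac{Nr^2}{\delta^2L_2^3}. \tag{3}$$

## III. Finite-sample analysis

We begin with a standard discretization, which needs no bound on $\theta$.

**Lemma III.1.** *Let $q_\theta$ be obtained by rounding each entry of $(1-\epsilon)\pi_\theta$ down to a multiple of $\delta/N^2$. The rounding removes mass at most $\delta/N$, and the set $\mathcal Q=\{q_\theta:\theta\in\mathbb R^d\}$ has at most $(N/\delta)^{8d}$ elements.*

*Proof:* Only the count for $d\ge1$ needs an argument. The vector $q_\theta$ is determined by which of the inequalities $(1-\epsilon)\pi_\theta(z)\ge j\delta/N^2$ hold, for $z\in\mathsf Z$ and $1\le j\le N^2/\delta$. Each says that $(\theta,\Lambda(\theta))$ lies in a fixed closed half-space of $\mathbb R^{d+1}$. A collection of $k$ such half-spaces has at most $(1+k)^{d+1}$ membership patterns, and $(1+N^3/\delta)^{d+1}\le(N/\delta)^{8d}$. ■

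The following theorem is our main result.

**Theorem III.2.**

(i) *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that $n^*(\mathcal E,\epsilon,\delta)\le C_\gamma R$ for every exponential family with*

$$d\log(N/\delta)\le(Nr^4)^{1-\gamma}. \tag{4}$$

(ii) *There are absolute constants $c,N_0$ such that $n^*(\mathcal E,\epsilon,\delta)\ge cR$ whenever $N\ge N_0$, the family contains the uniform distribution, and*

$$d\log(N/\delta)\le \frac{N}{1500\max(1,\epsilon/\delta)}. \tag{5}$$

□

Both conditions hold automatically when $d=0$. For large $N$ they also hold when $\epsilon=\delta\ge1/N$ and $d\le N^{\alpha}$, for any fixed $\alpha<1$. In that range every family containing the uniform distribution has sample complexity of order

$$\frac{N}{\delta\log N}+\frac{N}{\delta^2\log^3N},$$

whatever its sufficient statistics.

### A. Families with many parameters

The dimension cannot be allowed to grow much further. Suppose $N=(d+1)\ell$, and divide the alphabet into blocks of size $\ell$. Let $\mathcal B_\ell$ be the family of positive distributions that are constant on each block. This is an exponential family of dimension $d$, with $\pi$ uniform and block indicators as sufficient statistics.

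**Proposition III.3.** *There are absolute constants $c,N_0$ such that, for $N\ge N_0$, $\ell\ge2$ and $\epsilon=\delta\le(\log N)^{-3}$,*

$$n^*(\mathcal B_\ell,\epsilon,\delta)\ge \frac{cN}{\delta^2\,\log N\,\log^2\ell}.$$

□

In this range $R$ is of order $N/(\delta^2\log^3N)$. Hence $n^*/R\ge c(\log N/\log\ell)^2$, which is unbounded when $d=N^{1-o(1)}$. The reason is that fitting weakens the one-sidedness of contamination. A deficit at one symbol can be explained by lowering the level of its block and attributing the excess at the other $\ell-1$ symbols to outliers.

### B. Implications of the results

In the following three comparisons, $d=0$, $\pi$ is uniform and $N$ is large.

*1) Outliers and general model error:* Take $\epsilon=c\delta$ and $\delta\le(\log N)^{-2}$. By (2), tolerating an arbitrary perturbation of size $\epsilon$ requires $\Omega(N/(\delta^2\log N))$ observations. Tolerating a fraction $\epsilon$ of outliers requires only $\Theta(N/(\delta^2\log^3N))$.

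*2) Contamination that costs nothing:* Comparing the terms of (3) shows that the sample complexity keeps its outlier-free order $\sqrt N/\delta^2$ exactly when

$$\epsilon=O\Big(\min\Big\{\frac{\delta}{N^{1/4}},\ \frac{\log(1/\delta)}{\sqrt N}\Big\}\Big).$$

*3) Limits of raising the threshold:* Let $N$ be even and $\epsilon=\delta\ge e^2/N$. The null distribution with all its outliers on one symbol has divergence at least $\epsilon\log(\epsilon N/e)\ge\epsilon$ from $\pi$. The distribution with masses $(1\pm4\delta)/N$ on two halves of the alphabet belongs to $\mathcal H_1$, yet its divergence is at most $16\delta^2<\epsilon$. Thus, for all sufficiently large $n$, no threshold on the divergence statistic of [1] solves the problem.

### C. Choice of test statistic

After a randomized preprocessing step, the data become independent counts $X_i\sim\mathrm{Poi}(\lambda+x_i)$, with all $x_i\ge0$ under the null. Our test checks that no count is very small, and thresholds an unbiased estimate of $\sum_i g(x_i)$, where

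$$g(x)=\big(1-T_m(1-2y)\big)^2+y^2,\qquad y=1-e^{-x/M}, \tag{6}$$

and $T_m$ is the Chebyshev polynomial of degree $m$. This function is bounded on $x\ge0$, which limits the effect of outliers. It responds to deficits on the scale $M/m^2$. Controlling the variance requires $M$ to be at least of order $m+\sqrt{\lambda m}$, with $m$ logarithmic. The resulting scale $1/m+\sqrt{\lambda/m^3}$ accounts for the two powers of the logarithm in (3).

## IV. Conclusion and future work

We have found the order of the sample size needed for goodness-of-fit testing with outliers, on large alphabets, for exponential families that contain the uniform distribution and satisfy (4) and (5). We have also shown that this order can be exceeded when the dimension is $N^{1-o(1)}$.

We do not know whether Proposition III.3 is tight, or whether block families are the hardest of their dimension. Our test searches the set $\mathcal Q$, so we make no claim of computational efficiency for large $d$. The sharp rate for an individual nonuniform reference distribution is also left open.

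## Appendix

### A. Proof of Theorem III.2(i)

We use the following standard bounds [16]. For $X\sim\mathrm{Poi}(v)$ and $t>0$,

$$\mathsf P(X\le v-t)\le e^{-t^2/(2v)},\qquad \mathsf P(X\ge v+t)\le e^{-t^2/(2(v+t))}. \tag{7}$$

For independent variables $Y_i\ge-B$, Bernstein's inequality gives

$$\mathsf P\Big(\sum_i(Y_i-\mathsf EY_i)\le-t\Big)\le\exp\Big(-\frac{t^2}{2(\sum_i\mathsf EY_i^2+Bt/3)}\Big). \tag{8}$$

**Lemma A.1.** *There is an absolute constant $C_0\ge7$ with the following property. Let $\lambda,a>0$ and an integer $m\ge1$ satisfy $am\ge2$ and $\kappa:=\lambda/a^2\le m^3$. Put $M=am^2$ and $B=e^{C_0m}$, and define $g$ by (6). There is a function $f$ such that $\mathsf Ef(X)=g(x)$ for $X\sim\mathrm{Poi}(\lambda+x)$ and every $x\ge-\lambda$. Moreover:*

(a) *$0\le g(x)\le5\min(1,x/a)$ for $x\ge0$, and $g(x)\ge4x^2/a^2$ for $x\le0$.*

(b) *$|f(k)|\le B$ for nonnegative integers $k\ge\lambda-M$.*

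(c) *$\mathsf Ef(X)^2\le V_0+Bg(x)$ for $x\ge\max(-\lambda,-2M)$, where $V_0=C_0\kappa^2e^{C_0\kappa^{1/3}}$.*

*Proof:* The Chebyshev polynomial has the expansion

$$T_m(1-2y)=\sum_{k=0}^mc_k(-y)^k,\qquad c_k=\frac{4^k}{(2k)!}\prod_{i=0}^{k-1}(m^2-i^2). \tag{9}$$

For $x\ge0$ we have $0\le y\le\min(1,x/M)$ and $0\le1-T_m(1-2y)\le\min(2,2m^2y)$. For $x\le0$, (9) gives $T_m(1-2y)-1\ge2m^2|y|\ge2|x|/a$. This proves (a).

Expand $g(x)=\sum_{j=0}^{2m}\alpha_je^{-s_jx}$, where $s_j=j/M\in[0,1]$. By (9), $\sum_j|\alpha_j|\le T_m(5)^2+4\le e^{5m}$. Define

$$f(k)=\sum_j\alpha_je^{s_j\lambda}(1-s_j)^k.$$

This is unbiased because $\mathsf E(1-s)^X=e^{-s(\lambda+x)}$. For $k\ge\lambda-M$ we have $e^{s_j\lambda}(1-s_j)^k\le e^{s_jM}\le e^{2m}$, which proves (b).

For (c), direct calculation gives

$$\mathsf Ef(X)^2=\sum_{j,l}\alpha_j\alpha_l\exp\big(-(s_j+s_l)x+s_js_l(\lambda+x)\big). \tag{10}$$

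Here $s_js_l\lambda\le4\kappa/m^2\le4m$ and $s_js_l\le s_j+s_l$. So for $x\ge-2M$ every exponent is at most $12m$, and $\mathsf Ef(X)^2\le e^{22m}$. If $|x|\ge a/m$, then $g(x)\ge y^2\ge1/(4m^6)$, and (c) follows.

Now suppose $t:=m|x|/a<1$. Let $W$ be a standard complex Gaussian variable, so that $\mathsf E|W|^2=1$ and $\mathsf Ee^{sW+s'\overline W}=e^{ss'}$. Then (10) can be written as

$$\mathsf Ef(X)^2=\mathsf E\big|g(x+\sqrt{\lambda+x}\,W)\big|^2 .$$

At a complex argument $\zeta$ with $u=|\zeta|/a$, we have $|y|\le(u/m^2)e^{u/m^2}$. By (9),

$$|1-T_m(1-2y)|\le e^{u/m}\big(\cosh(2\sqrt u)-1\big)\le2ue^{2\sqrt u+u/m}.$$

Hence $|g(\zeta)|\le5u^2e^{4\sqrt u+2u/m}$.

Put $\rho=\sqrt{\kappa+t}$ and $V=1+|W|$. Since $|x|/a\le\sqrt t$ and $|x|/a^2\le t$, the argument $\zeta=x+\sqrt{\lambda+x}\,W$ has $u\le\rho V$. Also $\rho^2\le2m^3$, so $\rho^2/m^2\le2\rho^{2/3}$. Young's inequality therefore gives

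$$8\sqrt{\rho V}+4\rho V/m\le V^2/2+C\rho^{2/3}.$$

Since $\mathsf EV^4e^{V^2/2}<\infty$, we obtain

$$\mathsf Ef(X)^2\le C\rho^4e^{C\rho^{2/3}}\le C(\kappa^2+t^2)e^{C\kappa^{1/3}}.$$

Finally, $|y|\ge|x|/(2M)$ in this range, so $t^2\le4m^6g(x)$. Together with $\kappa^{1/3}\le m$, this proves (c). ■

In the next lemma, $r$ is treated as a free parameter in (3).

**Lemma A.2.** *For each $\gamma\in(0,1)$ there is a constant $C'_\gamma$ with the following property. Let $N^{-1/2}\le r\le1$, $n\ge C'_\gamma R$, $\lambda=n/N$ and $K=\max(1,Nr^4)^{1-\gamma}$. Given at most $2N$ independent counts $X_i\sim\mathrm{Poi}(\lambda+x_i)$, there is a test that*

(a) *accepts with probability at least $0.9$ if all $x_i\ge0$ and either $r=1$ or $\sum_ix_i\le2nr\delta$;*

(b) *accepts with probability at most $e^{-10K}$ if $\sum_i(x_i)_-\ge n\delta/2$.*

*Proof:* Write $S_1=Nr^2\ge1$ and $S_2=Nr^4$, so that $NS_2=S_1^2$. Let $A$ be a large absolute constant, and set

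$$m=\lceil\gamma L_1/C_0\rceil,\qquad a=\frac{\lambda\delta}{Ar}.$$

Define $\kappa,M,B,V_0$ as in Lemma A.1. With $C_1=4e^{C_0}$ we have $B\le C_1S_1^\gamma$ and $K\le S_1^{1-\gamma}$. Thus

$$KB\le C_1S_1. \tag{11}$$

Put $\eta=A^2/C'_\gamma$. The assumption on $n$ gives

$$a\ge \frac{C'_\gamma}{AL_1},\qquad \kappa\le\eta\min\big(L_2^3,\sqrt{S_2}\big).$$

We claim that, if $C'_\gamma$ is large enough in terms of $A$ and $\gamma$, then

$$am\ge2,\qquad\kappa\le m^3,\qquad V_0\le S_2/K,\qquad M^2/\lambda\ge2\log(40N). \tag{12}$$

The first two inequalities follow from $m\ge\gamma L_1/C_0$ and $L_2\le L_1$. For the third, if $S_2\le1$ then $V_0\le C_0e^{C_0}\eta^2S_2\le S_2$. If $S_2>1$, then for small $\eta$,

$$V_0\le C_0\eta^2L_2^6(e+S_2)^{C_0\eta^{1/3}}\le S_2^\gamma=S_2/K.$$

For the fourth,

$$M^2/\lambda=m^4/\kappa\ge(\gamma/C_0)^4\eta^{-1}\max\big(L_1,\sqrt N/S_1\big).$$

The maximum is at least $\frac14\log N$, as one sees by comparing $S_1$ with $N^{1/4}$. This proves (12).

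Take $f$ from Lemma A.1. The test accepts if and only if

$$\min_iX_i\ge\lambda-M\qquad\text{and}\qquad\sum_if(X_i)\le A^2S_1/16.$$

In case (a), the first condition fails with probability at most $1/20$, by (7) and (12). By Lemma A.1(a), the mean of $\sum_if(X_i)$ is at most

$$5\min\Big(2N,\sum_ix_i/a\Big)\le10AS_1.$$

By Lemma A.1(c), (11) and (12), its variance is at most $(2+10AC_1)S_1^2$. For large $A$, Chebyshev's inequality shows that the second condition fails with probability at most $1/20$.

In case (b), let $J=\{i:x_i<-2M\}$. For $i\in J$, (7) gives $\mathsf P(X_i\ge\lambda-M)\le e^{-x_i^2/(8\lambda)}$. By independence we are done unless $\sum_{i\in J}x_i^2\le80K\lambda$, so assume this inequality. Since $\kappa\le m^3\le B$, it implies

$$|J|\le20K,\qquad\sum_{i\in J}x_i^2/a^2\le80C_1S_1.$$

By the Cauchy–Schwarz inequality, $\sum_i(x_i)_-^2/a^2\ge A^2S_1/8$. Lemma A.1(a) now gives, for large $A$,

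$$G:=\sum_{i\notin J}g(x_i)\ge A^2S_1/4.$$

For $i\notin J$ put $Y_i=\max(f(X_i),-B)$. Then

$$\sum_{i\notin J}\mathsf EY_i\ge G,\qquad \sum_{i\notin J}\mathsf EY_i^2\le2S_1^2/K+BG.$$

If the test accepts, then $|f(X_i)|\le B$ for every $i$, by Lemma A.1(b). Consequently

$$\sum_{i\notin J}Y_i\le A^2S_1/16+20KB\le G/2.$$

Apply (8) with $t=G/2$, using $S_1\le4G/A^2$ and $B\le C_1S_1/K$. The acceptance probability is at most

$$\exp\Big(-\frac{K}{8(32A^{-4}+5C_1A^{-2})}\Big),$$

which is at most $e^{-10K}$ for large $A$. ■

*Proof of part (i):* If $r<N^{-1/2}$, replace it by $N^{-1/2}$. This increases $R$ by a factor of at most three and preserves (4).

Let $n=\lceil C'_\gamma R\rceil$, and suppose first that the number of observations is $\mathrm{Poi}(n)$. For each $q\in\mathcal Q$, process the sample as follows. Split the symbol $z$ into $k_z=\max(1,\lceil Nq(z)\rceil)$ cells, and assign each occurrence of $z$ to one of them uniformly at random. To each of these cells add an independent Poisson count with mean $n(1/N-q(z)/k_z)$.

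This produces at most $2N$ independent counts. Those belonging to $z$ have law $\mathrm{Poi}(\lambda+x_i)$, where

$$x_i=n(\mu(z)-q(z))/k_z.$$

Apply the test of Lemma A.2 to these counts, and accept $\mathcal H_0$ if it accepts for at least one $q$.

If (1) holds with parameter $\theta$, then for $q=q_\theta$ all $x_i\ge0$ and $\sum_ix_i\le n(\epsilon+\delta/N)$. When $r<1$, this is at most $2nr\delta$. So we accept with probability at least $0.9$.

If $\Delta(\mu)\ge\delta$, then every $q$ gives $\sum_i(x_i)_-\ge n(\delta-\delta/N)\ge n\delta/2$. Lemma III.1 and (4) give $|\mathcal Q|\le e^{8K}$. So we accept with probability at most $e^{-2K}<0.14$.

Finally, $10n$ observations suffice to simulate the Poisson sample except with probability $0.1$. Both errors remain below $1/3$. ■

### B. Proof of Theorem III.2(ii)

We first construct a signed measure with many vanishing moments, whose negative part is supported on $[0,\infty)$.

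**Lemma B.1.** *Let $b>0$, $0<\sigma\le1/10$, $a=b/\sigma$, and $M=am^2$ for an integer $m\ge1$. There is a signed measure $\omega$ on $\{-b,0,b,a,4a,\dots,m^2a\}$ such that*

$$\omega(0)=-1,\qquad0.4\le\omega(-b)\le\omega(b)\le0.6,\qquad|\omega(aj^2)|\le3\sigma^2/j^4.$$

*Its moments of orders $0,\dots,m+1$ vanish, and $|\int x^kd\omega|\le5\sigma^2M^k$ for all $k\ge2$.*

*Proof:* Let

$$P(x)=x(x^2-b^2)\prod_{j=1}^m\Big(1-\frac{x}{aj^2}\Big),$$

and give each root $x$ the mass $b^2/P'(x)$. Integration against $\omega$ is a multiple of the divided difference on $m+3$ points, so it annihilates polynomials of degree at most $m+1$. We have

$$\omega(0)=-1,\qquad\omega(\pm b)=\tfrac12\prod_j(1\mp\sigma/j^2)^{-1},$$

which gives the bounds at $\pm b$. Also,

$$\prod_{i\ne j}|1-j^2/i^2|=\frac{(m-j)!(m+j)!}{2\,(m!)^2}\ge\frac12.$$

Hence $|\omega(aj^2)|\le2\sigma^2/(j^4-\sigma^2)\le3\sigma^2/j^4$. The last assertion follows by summing these bounds and using $b^k\le\sigma^2M^k$ for $k\ge2$. ■

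The next lemma collects standard estimates for Poisson mixtures.

**Lemma B.2.** *Let $\nu_0,\nu_1$ be compactly supported distributions on $[-\lambda,\infty)$ with $\nu_0(0)\ge1/2$. Put $P_j=\int\mathrm{Poi}(\lambda+x)\,d\nu_j(x)$ and $D_k=\int x^kd(\nu_1-\nu_0)$. Then*

$$\|P_1-P_0\|_1\le\sum_k\frac{2^k|D_k|}{k!},\qquad\chi^2(P_1\|P_0)\le2\sum_k\frac{D_k^2}{k!\,\lambda^k}. \tag{13}$$

*In particular, suppose $D_k=0$ for $k\le m$ and $|D_k|\le\alpha M^k$ for $k>m$.*

(a) *If $M\le m/20$, then $\|P_1-P_0\|_1\le\alpha e^{-m}$.*

(b) *If $M^2\le\lambda m/20$, then $\chi^2(P_1\|P_0)\le2\alpha^2e^{-m}$.*

*Proof:* The generating function of $P_1-P_0$ is $e^{\lambda(t-1)}\sum_kD_k(t-1)^k/k!$. Summing the absolute values of its coefficients gives the first bound. For the second, let $p_x$ be the mass function of $\mathrm{Poi}(\lambda+x)$, and use

$$P_0\ge p_0/2,\qquad \sum_i\frac{p_x(i)p_{x'}(i)}{p_0(i)}=e^{xx'/\lambda}.$$

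Parts (a) and (b) follow from $k!\ge(k/e)^k$. ■

**Lemma B.3.** *Suppose a test with $n$ observations has both errors at most $1/3$, and let $n'=100n$. Consider two priors on nonnegative vectors $v$ indexed by $\mathsf Z$. Suppose that under prior $j\in\{0,1\}$, with probability at least $0.97$, we have $|v|\ge n'/2$ and $v/|v|$ belongs to $\mathcal H_j$. Given $v$, draw independent counts with laws $\mathrm{Poi}(v(z))$. Then the two resulting laws of the count vector are at total variation distance at least $0.2$.*

*Proof:* Given $v$ and the total count, the counted symbols in random order form an i.i.d. sample from $v/|v|$. When $|v|\ge50n$, the total is at least $n$ with probability at least $0.97$, by (7). Applying the test to the first $n$ symbols therefore distinguishes the priors with each error less than $0.4$. ■

We will contradict this conclusion using the following fact. If $N\|P_1-P_0\|_1\le0.01$ or $N\chi^2(P_1\|P_0)\le0.01$, then $P_0^{\otimes k}$ and $P_1^{\otimes k}$ are at total variation distance less than $0.2$ for all $k\le N$.

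*Proof of part (ii):* Suppose a test with $n$ observations exists. Set

$$n'=100n,\qquad\lambda=\frac{n'(1-\epsilon)}N,\qquad b=\frac{100n'\delta}N\le\lambda,\qquad\sigma=10^{-5}r.$$

We use two kinds of pairs $(\nu_0,\nu_1)$. In the first, $\nu_0$ is the point mass at zero and $\nu_1$ is uniform on $\{-b,b\}$. In the second, which is used only when $r>0$, $\nu_0$ and $\nu_1$ are the normalized negative and positive parts of $\omega$ from Lemma B.1. Their common normalizing constant lies in $[1,1.04]$. In both cases $\nu_0$ is supported on $\{0\}\cup(b,\infty)$, $\nu_1$ is supported on $\{-b\}\cup[b,\infty)$, and

$$\nu_0(0)\ge\tfrac12,\qquad\nu_1(b)\ge\nu_1(-b)\ge\tfrac13,\qquad\int_{x>b}x\,d\nu_j\le5\sigma b. \tag{14}$$

Under prior $j$, choose a uniformly random set $\mathsf Z_0$ of $\lfloor N/2\rfloor$ symbols. On this set put $v(z)=\lambda+x_z$, with the $x_z$ drawn independently from $\nu_j$. Elsewhere put $v(z)=\lambda+t$, where

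$$t=\frac{n'(\epsilon-r\delta)}{\lceil N/2\rceil}\ge0.$$

Thus $|v|=n'(1-r\delta)+\sum_{\mathsf Z_0}x_z$. Let $\mu=v/|v|$.

*The null prior.* By (14) and Markov's inequality, $\sum x_z\le n'r\delta$ with probability at least $0.99$. In that case $n'/2\le|v|\le n'$, so $\mu(z)\ge(1-\epsilon)/N$ for all $z$. Since $\mathcal E$ contains the uniform distribution, $\mu$ belongs to $\mathcal H_0$.

*The alternative prior.* Let $\mathsf Z_-=\{z\in\mathsf Z_0:x_z=-b\}$. For large $N$, with probability at least $0.98$,

$$\sum x_z\ge-n'\delta,\qquad\sum_{x_z>b}x_z\le n'\delta,\qquad|\mathsf Z_-|\ge N/8. \tag{15}$$

The middle inequality follows from (14) and Markov's inequality. The other two follow from (14) and Chebyshev's inequality applied to the numbers of values equal to $\pm b$. On this event $|v|\ge n'(1-2\delta)$.

Put $t_*=\max(t,b)\le b\max(1,\epsilon/\delta)$. For $q\in\mathcal Q$, define the deterministic vectors

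$$h_q=n'q-\lambda,\qquad w_q=\min\big((h_q+b)_+,\ t_*+b\big).$$

Suppose (15) holds but $\Delta(\mu)<\delta$. Then some $q\in\mathcal Q$ satisfies $\sum(q-\mu)_+<\delta$, and hence

$$\sum(n'q-v)_+\le n'\delta+(n'-|v|)_+\le3n'\delta.$$

Together with the middle inequality of (15), this gives $\sum(h_q-t_*)_+\le4n'\delta$. We also have $\sum h_q\ge-n'\delta$ and $w_q\ge h_q+b-(h_q-t_*)_+$. On $\mathsf Z_-$ we have $h_q+b=n'q-v$. Since $n'\delta=Nb/100$, it follows that

$$\sum_{\mathsf Z}w_q\ge0.95Nb,\qquad\sum_{\mathsf Z_-}w_q\le0.03Nb. \tag{16}$$

When $d=0$ this is impossible, because then $w_q\ge0.99b$ everywhere.

When $d\ge1$, fix a $q$ satisfying the first inequality of (16). Conditional on its size, $\mathsf Z_-$ is a uniformly random subset of $\mathsf Z$. If that size is at least $N/8$, the second sum in (16) has conditional mean at least $0.95Nb/8$. Its terms lie in $[0,2t_*]$. The Chernoff bound, which remains valid for sampling without replacement [17], shows that the second inequality of (16) has conditional probability at most

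$$\exp\Big(-\frac{N}{150\max(1,\epsilon/\delta)}\Big)\le(N/\delta)^{-10d}.$$

The last step uses (5). By Lemma III.1, the union over $q$ has probability at most $N^{-2}$. Hence both priors satisfy the assumptions of Lemma B.3.

*Indistinguishability.* Revealing $\mathsf Z_0$ can only increase the total variation distance. Once it is revealed, the two experiments differ only in $\lfloor N/2\rfloor$ independent draws from $P_0$ or $P_1$. We obtain a contradiction in each of the following cases, provided $c$ is small enough.

1. Suppose $n\le c\sqrt N/\delta^2$. Use the first pair. By (13), $\chi^2(P_1\|P_0)\le2(\cosh(b^2/\lambda)-1)$. Since $b^2/\lambda\le Cn\delta^2/N$, this is at most $0.01/N$.

2. Suppose $n\le cNr/(\delta L_1)$. Use the second pair with $m=\lceil L_1\rceil$. Since $a\le Cn\delta/(Nr)$, we have $M\le m/20$. Lemma B.2(a) gives
$$N\|P_1-P_0\|_1\le5N\sigma^2e^{-L_1}<0.01.$$

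3. Suppose $n\le cNr^2/(\delta^2L_2^3)$. Use the second pair with $m=\lceil L_2\rceil$. Since $a^2/\lambda\le Cn\delta^2/(Nr^2)$, we have $M^2\le\lambda m/20$. Lemma B.2(b) gives
$$N\chi^2(P_1\|P_0)\le50N\sigma^4e^{-L_2}<0.01.$$

Thus $n$ exceeds a constant multiple of each term of $R$. ■

### C. Proof of Proposition III.3

We use two classical inequalities of Bernstein and V. Markov [18]. If $p$ is a real polynomial of degree at most $m'$ with supremum norm $\|p\|$ on $[-H,H]$, then

$$|p'(x)|\le\frac{m'\|p\|}{\sqrt{H^2-x^2}}\quad(|x|<H),\qquad|p^{(k)}(0)|\le(m'/H)^k\|p\|. \tag{17}$$

Suppose a test with $n$ observations exists. Let $\sigma$ be a small absolute constant, and set

$$n'=100n,\qquad\lambda=n'/N,\qquad b=100\lambda\delta,\qquad a=b/\sigma,$$

$$m=\lceil2\log\ell\rceil,\qquad m'=\lceil2\log N\rceil,\qquad h=10am,\qquad H=m'h.$$

Since $\delta\le(\log N)^{-3}$, we have $H\le\lambda/2$ for large $N$. Take $\omega$ from Lemma B.1 with this value of $m$. Its support lies in $[-H,H]$.

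*Matching more moments.* Let $p$ have degree at most $m'$, with $|p(x)|\le1+|x|/h$ on $[-H,H]$. Write $p(x)=p(0)+xp_1(x)$. For $h/4\le|x|\le H$ we have $|p_1(x)|\le9/h$. For $|x|\le h/4$, (17) gives $|p_1'(x)|\le2\|p_1\|/h$. Hence $\|p_1\|\le9/h+\|p_1\|/2$, so $\|p_1\|\le18/h$.

A second application of (17) gives $|p^{(k)}(0)|\le18kh^{-k}$ for $k\ge1$. Lemma B.1 then yields

$$\Big|\int p\,d\omega\Big|\le90\sigma^2\sum_{k>m}\frac{k(m/10)^k}{k!}\le C\sigma^2e^{-m}.$$

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\omega'$ on $[-H,H]$ with the same moments as $\omega$ through order $m'$, and with

$$\int(1+|x|/h)\,d|\omega'|\le C\sigma^2e^{-m}.$$

Let $\nu_0$ and $\nu_1$ be the normalizations of $\omega_-+\omega'_+$ and $\omega_++\omega'_-$. These two measures have the same mass, which lies in $[1,1.1]$ for small $\sigma$. Thus $\nu_0(0)\ge1/2$, $\nu_1(\pm b)\ge1/3$, and the first $m'$ moments of $\nu_0$ and $\nu_1$ agree. Since $\ell\le e^{m/2}$, we also have

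$$\int(x_++\ell x_-)\,d\nu_0\le5\sigma b+C\ell h\sigma^2e^{-m}\le C\sigma b, \tag{18}$$

with $C$ independent of $\sigma$.

Under prior $j$, put $v(z)=\lambda+x_z$ for every $z$, with the $x_z$ drawn independently from $\nu_j$. Then $n'/2\le|v|\le3n'/2$. Let $\mu=v/|v|$.

*The null prior.* Let $v_0(z)>0$ be the minimum of $v$ over the block containing $z$. Then

$$|v|-|v_0|\le\sum_z\big((x_z)_++\ell(x_z)_-\big).$$

Fix $\sigma$ small enough that, by (18) and Markov's inequality, this is at most $n'\delta/2\le\epsilon|v|$ with probability at least $0.99$. In that case $\mu\ge(1-\epsilon)v_0/|v_0|$. Since $v_0/|v_0|\in\mathcal B_\ell$, the distribution $\mu$ belongs to $\mathcal H_0$.

*The alternative prior.* Fix at least $N/3$ disjoint pairs of symbols, each contained in a block. Independently, each pair receives the two values $-b$ and $b$ with probability at least $2/9$. For large $N$, at least $N/15$ pairs do so with probability at least $0.99$.

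On this event, the total variation distance from $\mu$ to any distribution constant on blocks is at least $Nb/(15|v|)\ge4\delta$. Therefore $\Delta(\mu)\ge4\delta-\epsilon\ge\delta$.

*Indistinguishability.* The moment differences satisfy $D_k=0$ for $k\le m'$ and $|D_k|\le2H^k$ for all $k$. If $n\le cN/(\delta^2m'm^2)$ with $c$ small enough, then $H^2\le\lambda m'/20$. Lemma B.2(b) gives

$$N\chi^2(P_1\|P_0)\le8Ne^{-m'}\le8/N,$$

which contradicts Lemma B.3 for large $N$. Since $m'm^2\le C\log N\log^2\ell$, the proposition follows. ■
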